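\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\title{Sharp error estimates for locally connected ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study ReLU networks of width $N$ and depth $L$ in which a hidden node is connected only to the nodes within distance $w$ in the preceding hidden layer. Under a mild depth condition, they approximate $s$-H\"older functions of $n$ variables with uniform error
$$O\big((wNL(L\log 2w+\log N))^{-s/n}\big).$$
For $w=1$, this error is attained by a single-channel CNN with the same filter $(1,1,-1)$ in every layer. The order is exact under a growth bound on the weights. With no bound on the parameters, it is exact for CNNs of any fixed filter length when $N\ge\log L$, and for general locally connected networks when $L$ is at most polynomial in $w$.
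\end{abstract}

\section{Introduction}
One sufficiently wide hidden layer is enough to approximate a continuous function on a cube \cite{cybenko89}. The quantitative form of this theorem asks how the error decreases with the width $N$ and the depth $L$.

For fully connected ReLU networks and $s$-H\"older functions of $n$ variables, the answer is now almost complete. Yarotsky obtained the error $L^{-2s/n}$ at fixed width for $s\le1$ \cite{yarotsky18}. Shen, Yang and Zhang proved $(N^2L^2\log N)^{-s/n}$ for $s\le1$ \cite{syz22}. After work of Siegel \cite{siegel23} and Yang \cite{yang24}, Nagler reached this rate for all $s>0$ with bounded parameters \cite{nagler26}. It is optimal for parameters polynomial in $N$, and also for arbitrary parameters if $L$ is at most polynomial in $N$.

Less is known when the connections are local. Kang and Moon \cite{km20} approximate $C^1$ functions by a locally connected network of width $N\asymp k^n$, with an error estimate of the form $O(2^{-cL}k+k^{-1})$. This estimate stops at $N^{-1/n}$, however deep the network is. Oono and Suzuki obtain $N^{-s/n}$ with block-sparse networks of logarithmic depth \cite{os19}. For single-channel CNNs with $N\asymp L$ and $O(L)$ free parameters, Zhou proved universality \cite{zhou20}, and Yang and Zhou obtained $L^{-s/n}$ for $s<(n+3)/2$ \cite{yz25}. On the side of lower bounds, the general VC-dimension estimate of \cite{bhlm19} counts the parameters and layers but does not use locality.

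This paper improves the main theorem of \cite{km20} as follows.
\begin{itemize}
\item We give an error estimate for every smoothness $s$ and every range $w$ of the connections. The fully connected rate of \cite{syz22,nagler26} is the endpoint $w=N$.
\item At the other endpoint $w=1$, we attain the estimate with a CNN having one channel and one fixed filter. For $s\le2$, a depth of order $\log\log N$ is enough for the estimate to hold.
\item We prove matching lower bounds. For unrestricted parameters, they come from a new VC-dimension estimate in which the factor $\log N$ is paid once, instead of once per layer.
\end{itemize}

\subsection{Notations}
Let $\sigma(x)=\max\{x,0\}$, $\rho(x)=\sigma(x)-\sigma(x-1)$ and $g_1(x)=\sigma(1-|x|)$. Logarithms are to base $2$. Constants, including those in $O(\cdot)$ and $\asymp$, depend only on $s$ and $n$ unless stated otherwise. The norm $\|\cdot\|_\infty$ is taken over $[0,1]^n$. The H\"older ball $\mathcal H^s$ consists of the functions on $[0,1]^n$ whose derivatives up to order $\lceil s\rceil-1$ are bounded by $1$, those of the top order being H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant $1$.

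A network with $L$ hidden layers of $N$ nodes is a function
\begin{equation}\label{eq:net}
\Phi=W_{L+1}\circ\sigma\circ W_L\circ\cdots\circ\sigma\circ W_1:[0,1]^n\to\RR,
\qquad W_\ell(\yy)=A_\ell\yy+\mathbf b_\ell .
\end{equation}
Write $|A|$ for the largest modulus of an entry of a matrix or vector $A$. For an integer $1\le w\le N$, we consider four classes.
\begin{itemize}
\item $\mathcal L(w,N,L)$ consists of the networks \eqref{eq:net} with $(A_\ell)_{ij}=0$ for $|i-j|>w$ and $2\le\ell\le L$.
\item $\mathcal L_\kappa(w,N,L)$ is the subclass with $\prod_{\ell=1}^{L+1}\max\{1,|A_\ell|\}\le(N(2w)^L)^\kappa$. This holds, for example, if all weights are bounded by $(2w)^{\kappa/2}$.
\item $\mathcal C(w,N,L)$ is the subclass of $\mathcal L(w,N,L)$ in which $A_2,\dots,A_L$ are Toeplitz matrices. These are single-channel CNNs of filter length $2w+1$ with zero padding.
\item $\mathcal C_*(N,L)$ is the subclass of $\mathcal C(1,N,L)$ with $(A_\ell\yy)_i=y_{i-1}+y_i-y_{i+1}$ for all $2\le\ell\le L$.
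\end{itemize}
In all four classes every node has its own unrestricted bias, and the output sums over the whole last hidden layer, as in \cite{km20}. Finally, put
$$
E(\mathcal F)=\sup_{f\in\mathcal H^s}\inf_{\Phi\in\mathcal F}\|f-\Phi\|_\infty,
\qquad D(w,N,L)=wNL(L\log 2w+\log N).
$$

\section{Main Results}
In place of the product of hat functions used in \cite{km20}, we use a function that a ReLU network represents exactly. For $\vv\in\ZZ^n$, with the convention $\min\emptyset=1$, let
\begin{gather*}
\Psi_\vv(\mathbf t)=\sigma\Big(\min_{i:\,v_i\text{ odd}}t_i+\min_{i:\,v_i\text{ even}}t_i-1\Big),\\
\phi_\vv(\yy)=\Psi_\vv\big(g_1(y_1-v_1),\dots,g_1(y_n-v_n)\big).
\end{gather*}
The first theorem is a multilevel expansion with bounded integer coefficients, of the kind used in \cite{siegel23}.

\begin{thm}\label{thm:expansion}
Let $d=0$ if $s\le2$ and $d=\lceil s\rceil-1$ if $s>2$. Put $\delta_j=2^{-\lceil js\rceil}$ and $V_j=\{0,\dots,2^j\}^n$. For $f\in\mathcal H^s$ there are integers $c_{j,\vv,\alpha}=O(1)$ such that
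$$
f_J(\xx)=\sum_{j=0}^J\delta_j\sum_{\vv\in V_j}\sum_{|\alpha|\le d}
c_{j,\vv,\alpha}\,\phi_\vv(2^j\xx)(2^j\xx-\vv)^\alpha
$$
satisfies $\|f-f_J\|_\infty=O(2^{-Js})$ for all $J\ge0$. Here $\alpha$ is a multi-index of order $|\alpha|$.
\end{thm}
This is proved in Appendix \ref{sec:expansion}. Our error estimate is the following.

\begin{thm}\label{thm:upper}
For $s>0$ and $n\ge1$ there are constants $C$ and $\kappa$ with the following property. Let $N,L\ge C$, $1\le w\le N$, and
\begin{equation}\label{eq:depth}
L\log2w\ge\begin{cases}C\log\log 2N&\text{if }s\le2,\\ C\log N&\text{if }s>2.\end{cases}
\end{equation}
Then
\begin{equation}\label{eq:upper}
E(\mathcal L_\kappa(w,N,L))\le C\big(wNL(L\log2w+\log N)\big)^{-s/n}.
\end{equation}
If $w=1$, the same estimate holds for $E(\mathcal C_*(N,L))$.
\end{thm}

\begin{thm}\label{thm:lower}
Let $1\le w\le N$ and $L\ge1$.
\begin{enumerate}
\item[(a)] For every $\kappa>0$, with $c=c(s,n,\kappa)>0$,
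$$E(\mathcal L_\kappa(w,N,L))\ge c\big(wNL(L\log2w+\log N)\big)^{-s/n}.$$
\item[(b)] With $c=c(s,n)>0$,
$$E(\mathcal L(w,N,L))\ge c\big(wNL(L\log(2wL)+\log N)\big)^{-s/n}.$$
\item[(c)] If $N\ge\log L$, then with $c=c(s,n,w)>0$,
$$E(\mathcal C(w,N,L))\ge c\big(NL(L+\log N)\big)^{-s/n}.$$
For $\mathcal C_*(N,L)$ this holds for all $N$ and $L$.
\end{enumerate}
\end{thm}

For the $C^1$ functions of \cite{km20}, Theorem \ref{thm:upper} gives $\Phi\in\mathcal C_*(N,L)$ with
$$
\|f-\Phi\|_\infty\le C\,\frac{\|f\|_\infty+\max_j\|\partial_{x_j}f\|_\infty}{\big(NL(L+\log N)\big)^{1/n}} .
$$
The error now tends to zero with the depth even at a fixed width. By Theorem \ref{thm:lower}(c), when $N\ge\log L$, no choice of filters of a fixed length improves this order, however large the parameters are.

The two terms of $D$ have different origins. The term $wNL^2\log2w$ is what one expects from $N/w$ optimal fully connected networks of width $w$ working on separate subcubes, and we obtain it with known tools. The term $wNL\log N$ is larger when $(2w)^L<N$. It comes from a different construction, in which each narrow subnetwork serves a scattered set of grid points that depends on $f$.

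Theorem \ref{thm:lower}(b) also shows that locality has a price. Fix $w$. A fully connected network of depth $L$ with the same order $NL$ of parameters attains $(NL^2\log N)^{-s/n}$ \cite{nagler26}. The bound of \cite{bhlm19} would allow the same rate for $\mathcal L(w,N,L)$, but (b) excludes it whenever $L\to\infty$ and $L=N^{o(1)}$.

\begin{rmk}
The order of the depth in \eqref{eq:depth} is necessary if $n=1$ or $s>2n$. Along a line, a node of layer $\ell$ has at most $(4w+2)^\ell$ affine pieces, so $\Phi$ has at most $p=N(4w+2)^L$. For $n=1$, alternating bumps give $E(\mathcal L)\ge cp^{-s}$, so \eqref{eq:upper} forces $(4w+2)^L\ge c\log N$. For every $n$, a multiple of $x_1^2$ gives $E(\mathcal L)\ge cp^{-2}$, so \eqref{eq:upper} forces $(4w+2)^L\ge cN^{s/(2n)-1}$.
\end{rmk}

\begin{rmk}\label{rmk:gap}
For weights that are neither shared nor bounded, Theorem \ref{thm:lower}(b) matches \eqref{eq:upper} if $L\le(2w)^{O(1)}$ or $L\log L=O(\log N)$. Outside these ranges we do not determine the exact order. The two bounds differ by at most a constant times $(\log2L)^{s/n}$. For fixed $w$, this is reduced to $(\log2L)^{s/(2n)}$ at the end of Section \ref{sec:lower}.
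\end{rmk}

\section{Proof}
We first write the approximant as a sum of narrow networks. A \emph{$(w,L)$-block} is a fully connected ReLU network with $O(L)$ hidden layers of $O(w)$ nodes, arbitrary biases, and weights of modulus at most $(2w)^{O(1)}$. When $w=1$, the weights must also belong to a finite set of rational numbers depending only on $s$ and $n$.

A bounded number of blocks can be composed or run in parallel. A block can carry a variable forward as $\sigma(y)-\sigma(-y)$, and it can form absolute values and minima. It can multiply by $2^r$, $r\in\ZZ$, in $O(1+|r|/\log2w)$ layers. A continuous piecewise affine function of one variable with $O(w)$ breakpoints and integer slopes of size $(2w)^{O(1)}$ takes one layer.

\subsection{1-dimensional input}
The first lemma is a form of bit extraction \cite{bmm98,yarotsky18,syz22}. Versions with bounded weights appear in \cite{ob24,nagler26}. We include a proof because, for $w=1$, we need the data to enter through the biases only.

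\begin{lem}\label{lem:bits}
Let $K\le w^2L^2\log2w$ be a positive integer.
\begin{enumerate}
\item[(i)] Some $(w,L)$-block equals $\lfloor y\rfloor$ whenever $0\le y<K$ and $y-\lfloor y\rfloor\le1-1/(2K)$.
\item[(ii)] For every $S\subset\{0,\dots,K-1\}$, some $(w,L)$-block $\chi$ satisfies $\chi(i)=1_S(i)$ for $i=0,\dots,K-1$.
\end{enumerate}
\end{lem}
\begin{proof}
Rounding up, we may assume that $w$ and $L$ are powers of two.

(i) Let $b=2w$, and let $r$ be minimal with $b^r\ge2K$. Then $r=O(\log2L)$. For $p=r-1,\dots,0$, replace $y$ by
$$
y-b^p\sum_{a=1}^{b-1}\rho\big(b^r(y-ab^p)+1\big).
$$
By the assumption on the fractional part, the summand is $1$ if $y\ge ab^p$ and $0$ otherwise. Each step therefore removes one digit in base $b$, and we end with $y-\lfloor y\rfloor$. A step takes $O(r)$ layers, and $r^2=O(L)$.

(ii) Let $R$ be the least power of two with $R\ge L\log2w$. Write
$$
i=i_0+R\big(i_1+L(i_2+wi_3)\big),\qquad 0\le i_0<R,\quad 0\le i_1<L,\quad 0\le i_2,i_3<w .
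$$
A block finds these four digits by dividing by powers of two and applying (i).

The map $T(y)=\dist(3y,2\ZZ)$ sends each of $[0,1/3]$ and $[2/3,1]$ onto $[0,1]$. Taking successive preimages, we find numbers $y(i_1,i_2,i_3)\in[0,1]$ such that
$$\rho\big(3T^{i_0}(y(i_1,i_2,i_3))-1\big)=1_S(i)\qquad\text{for all }0\le i_0<R.$$
The number $y=y(i_1,i_2,i_3)$ equals
$$
\sum_{a=0}^{L-1}\sum_{b=0}^{w-1}\sigma\Big(y(a,b,0)+\sum_{e=1}^{w-1}\big(y(a,b,e)-y(a,b,0)\big)g_1(i_3-e)-|i_1-a|-|i_2-b|\Big).
$$
Each value of $a$ takes $O(1)$ layers of $O(w)$ nodes. If $w=1$, the sum over $e$ is empty, and the data occur only as biases. Finally,
$$
1_S(i)=\sum_{t=0}^{R-1}\sigma\big(\rho(3T^t(y)-1)-|i_0-t|\big).
$$
Let $\beta=\lceil\frac12\log2w\rceil$. On $[0,1]$, the iterates $T,\dots,T^\beta$ are computed together by one layer of $3^\beta\le6w$ nodes. Thus $\beta$ terms of the last sum take $O(1)$ layers, and $R/\beta=O(L)$.
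\end{proof}

The next lemma is responsible for the term $\log N$. For a finite set $S\subset\ZZ$, let
$$G_S(y)=\sum_{i\in S}g_1(y-4i).$$
If $t$ is an integer and $2a<t$ for all $a\in Y$, then $G_Y$ vanishes on $[2t-1,\infty)$. Since $g_1$ is even, it follows that
\begin{equation}\label{eq:fold}
G_{Y\cup(t-Y)}(y)=G_Y(\min\{y,4t-y\}).
\end{equation}
We call $y\mapsto\min\{y,4t-y\}$ a \emph{fold}, following the picture in \cite{mpcb14}. A composition of $\lfloor\log2w\rfloor$ folds has slopes $\pm1$ and fewer than $2w$ breakpoints. Hence $r$ folds take $O(1+r/\log2w)$ layers of a block.

Repeated patterns were used to gain a logarithm for univariate networks of fixed width in \cite{yarotsky17,ddfhp22}. Here we find nested reflection symmetries in an arbitrary set, by a variant of the pigeonhole proof of Szemer\'edi's cube lemma \cite{szemeredi69}.

\begin{lem}\label{lem:fold}
Let $M\ge2$ be an integer with $w^2L\le M^{1/4}$ and $\log\log 2M=O(L\log2w)$. Put $\mu=1$ if $w=1$ and $\mu=1/M$ otherwise. Every $S\subset\{0,\dots,M-1\}$ can be partitioned into
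$$O\Big(\frac{M}{w^2L\log M}\Big)$$
sets $S'$ such that each $\mu G_{S'}$ is a $(w,L)$-block.
\end{lem}
\begin{proof}
Let $q=w^2L$. We first show that $\mu G_Y$ is a block for every $Y\subset\{0,\dots,M-1\}$ with $\#Y\le q$. By carrying a partial sum, it suffices to treat $\#Y\le w^2$ in $O(1)$ layers. For $w=1$ this is a single hat function. For $w\ge2$, cut $Y$, in increasing order, into at most $w$ runs $Y_b=\{a_{b1},a_{b2},\dots\}$ of at most $w$ elements. Set the missing entries $a_{be}$, $e\le w$, equal to $-1$. The convex hulls $I_b$ of the sets $4Y_b$ are at least $4$ apart, and
$$
G_Y(y)=\min\Big\{\sum_b\sigma\big(1-\dist(y,I_b)\big),\
\sum_{e=1}^wg_1\Big(y-4\sum_ba_{be}\,\rho\big(2-\dist(y,I_b)\big)\Big)\Big\}.
$$
Indeed, if $\dist(y,I_b)\le1$ for some $b$, the second entry is $G_{Y_b}(y)=G_Y(y)$ and does not exceed the first. Otherwise both sides vanish. The formula uses $O(1)$ layers of $O(w)$ nodes. As $\mu g_1(z)=\sigma(\mu-|\mu z|)$, its product with $\mu$ has bounded weights.

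Now suppose that $\#S=\delta M\ge8\sqrt M$, and let $r\ge0$ be the largest integer with $(8/\delta)^{2^r}\le\sqrt M$. Then
\begin{equation}\label{eq:r}
\frac{\log M}{4\log(8/\delta)}<2^r\le\log M .
\end{equation}
Put $S_0=S$. If $\#S_p\ge2$, then $S_p$ has at least $(\#S_p)^2/4$ two-element subsets, and their sums take fewer than $2M$ values. So for some integer $t_p$, the set
$$S_{p+1}=\{a\in S_p:\ 2a<t_p,\ t_p-a\in S_p\}$$
has at least $(\#S_p)^2/(8M)$ elements. By induction,
$$\#S_p\ge8M(\delta/8)^{2^p}\ge8\sqrt M\qquad(0\le p\le r).$$
Choose $Y\subset S_r$ with $\#Y=q$, and adjoin the reflected points $t_p-a$ successively for $p=r-1,\dots,0$. Each step doubles the set and keeps it inside $S_p$. We obtain $S'\subset S$ with $\#S'=2^rq$. By \eqref{eq:fold}, $G_{S'}$ is $G_Y$ composed with $r\le\log\log M$ folds. Thus $\mu G_{S'}$ is a block.

Remove $S'$ from $S$ and repeat. By \eqref{eq:r}, the number of removals made while $2^{-j-1}<\delta\le2^{-j}$ is at most $4(j+4)2^{-j}M/(q\log M)$. The sum over $j\ge0$ is $O(M/(q\log M))$. Fewer than $8\sqrt M$ points remain at the end. We take them as singletons, which is within the bound because $q\le M^{1/4}$.
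\end{proof}

\subsection{General-dimensional input}
Sort the terms of level $j$ in Theorem \ref{thm:expansion} by $\alpha$, by the residue of $\vv$ modulo $4$, and by the value of the coefficient. The level becomes a sum of $O(1)$ functions $\pm\delta_jU(2^j\xx)$, where
\begin{equation}\label{eq:U}
U(\yy)=\sum_{\vv\in S}\phi_\vv(\yy)(\yy-\vv)^\alpha,\qquad
S\subset V_j\cap(\mathbf r+4\ZZ^n),\quad\mathbf r\in\{0,1,2,3\}^n .
\end{equation}
The cubes $\vv+[-1,1]^n$ supporting these terms are disjoint. All $\vv\in\mathbf r+4\ZZ^n$ have the same function $\Psi=\Psi_\vv$, which vanishes on $[0,1]^n$ whenever one of its arguments does.

\begin{lem}\label{lem:level}
Let $U$ be as in \eqref{eq:U}.
\begin{enumerate}
\item[(i)] If $0<\eta\le1$ and $j+\log(1/\eta)=O(L\log2w)$, then $U$ is uniformly within $\eta$ of a sum of $O(1+2^{jn}/(w^2L^2\log2w))$ $(w,L)$-blocks.
\item[(ii)] If $\alpha=0$ and $M=2^j$ satisfies the assumptions of Lemma \ref{lem:fold}, then $\mu U$ is a sum of $O(2^{jn}/(w^2Lj))$ $(w,L)$-blocks.
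\end{enumerate}
\end{lem}
\begin{proof}
(i) Let $H$ be the largest power of two with $H^n\le w^2L^2\log2w$. Split $S$ into $O(1+2^{jn}/H^n)$ parts $S'$, each contained in a grid $\Gamma=\vv^0+4\{0,\dots,H-1\}^n$. Fix a part. By \eqref{eq:fold}, the function $G=G_{\{0,\dots,H-1\}}$ is $g_1$ composed with $\log H$ folds. Therefore
$$
\Theta(\yy)=\sum_{\vv\in\Gamma}\phi_\vv(\yy)=\Psi\big(G(y_1-v^0_1),\dots,G(y_n-v_n^0)\big)
$$
is a block. Apply the block of Lemma \ref{lem:bits}(i), with $K=H^n$, to $(y_l-v_l^0+1)/4$, and call the result $i_l(\yy)$. On the support of $\phi_\vv$, $\vv\in\Gamma$, we have $v_l=v_l^0+4i_l(\yy)$. Hence Lemma \ref{lem:bits}(ii) gives a block $\chi$ with
$$
\sum_{\vv\in S'}\phi_\vv(\yy)=\min\Big\{\Theta(\yy),\ \sigma\Big(\chi\Big(\sum_{l=1}^nH^{l-1}i_l(\yy)\Big)\Big)\Big\}
$$
on these supports. Elsewhere both sides vanish. The contribution of $S'$ to $U$ is this function times $\boldsymbol\xi^\alpha$, where $\xi_l$ is $y_l-v^0_l-4i_l(\yy)$ clipped to $[-1,1]$.

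It remains to approximate a product of at most $d+1$ numbers in $[-1,1]$. Since $ab=|\frac{a+b}2|^2-|\frac{a-b}2|^2$ and intermediate results can be clipped, it suffices to approximate the square on $[0,1]$. With $\Delta(y)=\dist(2y,2\ZZ)$, Yarotsky's formula \cite{yarotsky17} reads
$$
\Big|y^2-y+\sum_{p=1}^m4^{-p}\Delta^p(y)\Big|\le4^{-m-1}\qquad(0\le y\le1).
$$
One layer computes $\lfloor\log2w\rfloor$ successive iterates $\Delta^p$. We accumulate $\sum_p4^{m-p}\Delta^p(y)$ by Horner's rule and then multiply by $4^{-m}$. This takes $O(1+m/\log2w)$ layers. A choice $m=O(1+j+\log(1/\eta))$ makes the sum of the errors of all parts at most $\eta$.

(ii) Split $S$ into $O(2^{j(n-1)})$ rows on which $v_2,\dots,v_n$ are constant. In each row write $v_1=r_1+4i$, and partition the indices $i$ by Lemma \ref{lem:fold}. A part $S'$ contributes
$$\Psi\big(G_{S'}(y_1-r_1),g_1(y_2-v_2),\dots,g_1(y_n-v_n)\big)$$
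to $U$. By positive homogeneity of $\sigma$, its product with $\mu$ is a block.
\end{proof}

Next we realize a sum of blocks with local connections.

\begin{lem}\label{lem:local}
Let $\Phi(\xx)=\sum_i\lambda_i\Phi_i(\gamma_i\xx)$, where $\Phi_i$ is a $(w_i,L)$-block, $w_i\le w$, $\sum_iw_i=O(N)$, and $|\lambda_i|,|\gamma_i|\le(2NL)^{O(1)}$. There are constants $C_1$ and $\kappa$ such that $\Phi\in\mathcal L_\kappa(w,N',L')$ for all $N'\ge C_1N$ and $L'\ge C_1L$. If $w=1$, then also $\Phi\in\mathcal C_*(N',L')$.
\end{lem}
\begin{proof}
All values in a network are bounded on $[0,1]^n$. A very negative bias therefore switches a node off. A very positive bias makes $\sigma$ act as the identity, and the added constant is cancelled by the biases of the next layer. So at each node we may apply $\sigma$, skip it, or output zero.

Give the $i$th block its own interval of $O(w_i)$ positions, divided into $O(1)$ groups of $w_i$ consecutive positions. The first layer loads $\gamma_i\xx$, and the output layer forms the final sum. The following operations use only connections of length at most $w_i$: multiplying a group by a matrix, swapping two adjacent groups, and subtracting a group from an adjacent one. With $O(1)$ swaps, the last two operations apply to any two groups.

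To perform one layer of the block, reserve input groups, output groups that start at zero, and a scratch group. For each pair of an input and an output group, subtract the input from the empty scratch group, multiply by the corresponding submatrix, subtract the result from the output, and clear the scratch group. Then apply $\sigma$, clear the inputs, and swap inputs with outputs. This takes $O(1)$ layers. Surplus nodes are switched off, and surplus layers are identities. The product in the definition of $\mathcal L_\kappa$ is at most $(2NL)^{O(1)}(2w)^{O(L)}$, which proves the first claim.

Let $w=1$. Multiplying each layer by a common denominator, and compensating in the biases and in $\lambda_i$, we may assume that the blocks have bounded integer weights. Multiplication is then replaced by repeated subtraction, so we need only swapping, subtraction, clearing and $\sigma$. Store the values at the even positions and switch off the odd ones. The filter $y_{i-1}+y_i-y_{i+1}$ then reproduces each stored value, which we may keep, clear, or pass through $\sigma$.

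Suppose that $u,v$ are stored at $p,p+2$. Switching on position $p+1$ in the next layer gives $(u,u-v,v)$ at $(p,p+1,p+2)$. We may also switch off position $p$ in that layer. One further layer gives, at $(p,p+2)$,
$$
(u,\,u-v,\,v)\longmapsto(v,\,u),\qquad(0,\,u-v,\,v)\longmapsto(v-u,\,u).
$$
The first map is a swap. The second, followed by a swap, is a subtraction. Positions $p-1$ and $p+3$ stay off, so no other value is affected, and different blocks can work simultaneously.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Assume first only that $1\le w\le N$, $L\ge1$, and that \eqref{eq:depth} holds with $C=1$. Let $D=D(w,N,L)$ and $J=\lfloor n^{-1}\log D\rfloor$, so that $J=O(\log2NL)$ and $\|f-f_J\|_\infty=O(D^{-s/n})$. We approximate $f_J$ within $O(2^{-Js})$ by a sum of the form in Lemma \ref{lem:local}.

\emph{Case 1: $\log N>16nL\log2w$.} Here $s\le2$ by \eqref{eq:depth}, so only $\alpha=0$ occurs. Also
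$$w^2L\le(2w)^{2L}\le N^{1/(8n)},\qquad D\le2wNL\log N.$$
The levels with $2^{jn}\le\sqrt N$ have $O(\sqrt N)=O(N/w)$ terms in total, and we use one block for each term. The other levels satisfy $2^j>N^{1/(2n)}$ and $j\asymp\log N$. By \eqref{eq:depth}, Lemma \ref{lem:level}(ii) applies to them. Together they require $O(D/(w^2L\log N))=O(N/w)$ blocks, with $\lambda_i=\pm\delta_j/\mu$ and $\gamma_i=2^j$.

In the two remaining cases $\log N\le16nL\log2w$. Thus $D=O(wNL^2\log2w)$ and $J=O(L\log2w)$. We use Lemma \ref{lem:level}(i) with $\eta=2^{-Js}/(J+1)$.

\emph{Case 2: $L\le N$.} Put $w_j=\lceil\max\{2^{(j-J)/2}w,\sqrt w\}\rceil\le w$. Since $\log2w_j\asymp\log2w$, level $j$ requires $O(1+2^{j-J}wN/w_j^2)$ $(w_j,L)$-blocks. As $J=O(\log2N)$, the sum of their widths is of order at most
$$
\sum_{j=0}^J\big(w_j+2^{(j-J)/2}N\big)=O\big(N+(J+1)\sqrt w\big)=O(N).
$$

\emph{Case 3: $L>N$.} Put $L_j=\lceil\max\{2^{(j-J)/2}L,\sqrt L\}\rceil$. Now $J=O(\log L)=O(L_j)$. Level $j$ requires $O(N/w)$ $(w,L_j)$-blocks, and these can also perform the multiplications by $2^j$ and $\pm\delta_j$. Run one block from each level in succession, carrying $\xx$ and the partial sum. Since $\sum_jL_j=O(L)$, the result is a $(w,L)$-block. We need $O(N/w)$ of these.

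In each case Lemma \ref{lem:local} gives networks with error $O(D^{-s/n})$ for every width at least $C_1N$ and depth at least $C_1L$. To finish, apply this to $N_0=\lfloor N/C_1\rfloor$, $L_0=\lfloor L/C_1\rfloor$ and $w_0=\min\{w,N_0\}$. If $C\ge2C_1$ in the theorem, these satisfy \eqref{eq:depth} with constant $1$, and $D(w_0,N_0,L_0)\asymp D(w,N,L)$.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}
Let $\mathcal F$ be one of $\mathcal L$, $\mathcal C$, $\mathcal C_*$. Write its free parameters as $\theta=(\theta',\theta'')\in\RR^P$, where $\theta'\in\RR^Q$ lists the free entries of $A_2,\dots,A_L$. Put
$$k=2w+1,\qquad B=\binom{2P}{Q}L^Q4^P .$$
We use two classical facts.
\begin{itemize}
\item (Warren \cite{warren68}.) If $m\ge P$, then $m$ real polynomials of degree at most $r$ in $P$ variables take at most $(4erm/P)^P$ sign vectors in $\{-,+\}^m$.
\item (Bihomogeneous B\'ezout theorem \cite{ms87}.) Suppose that $R$ polynomials in $R$ unknowns have degree at most $d_1$ in $Q$ of the unknowns and at most $d_2$ in the others. Then they have at most $\binom RQd_1^Qd_2^{R-Q}$ nondegenerate common zeros.
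\end{itemize}
Counting cells by critical points on at most $P$ hypersurfaces is a standard method \cite{warren68,kma97}. The new step is to repeat this reduction at every layer, so that at most $kP$ nodes of that layer need to be considered.

\begin{lem}\label{lem:vc}
If $\mathcal F$ realizes every sign vector in $\{-,+\}^m$ on some $m$ points, then
$$m=O\big(PL\log2w+L\log B+P\log N\big).$$
\end{lem}
\begin{proof}
We may assume $m\ge P$. A \emph{gate} is a pair consisting of one of the $m$ points and a hidden node. Its \emph{parents} are the at most $k$ gates with the same point whose nodes lie within distance $w$ in the preceding hidden layer. For a set $X$ of gates, let $\overline X$ consist of $X$ and all its ancestors.

\emph{General position.} Add a constant $\epsilon_u$ to the bias at each gate $u$, and let $z_u(\theta)$ be the input of $\sigma$ at $u$ in the perturbed computation. If $\epsilon$ is small, the outputs still realize all $2^m$ sign vectors. Given $\tau\in\{-,0,+\}^{\overline X}$ and $u\in\overline X$, define $z_u^\tau$ by replacing $\sigma$ at each ancestor $v$ of $u$ with the identity if $\tau_v=+$, and with zero otherwise. This is a polynomial of degree at most $L$ in $\theta'$ and at most $1$ in $\theta''$. By induction over the layers, the set
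$$R_\tau=\{\theta:\operatorname{sgn}z_u(\theta)=\tau_u\text{ for all }u\in\overline X\}$$
is unchanged if $z_u$ is replaced by $z_u^\tau$, and $z_u=z_u^\tau$ on it.

For $I\subset\overline X$, let $Z(\tau,I)=\{\theta:z_u^\tau(\theta)=0\text{ for all }u\in I\}$. The Jacobian of $(z^\tau_u)_{u\in I}$ with respect to $(\epsilon_u)_{u\in I}$ is triangular with unit diagonal. By the parametric form of Sard's theorem, we can fix a small $\epsilon$ such that, for all $X,\tau,I$, the gradients $\nabla_\theta z_u^\tau$, $u\in I$, are linearly independent on $Z(\tau,I)$. Thus $Z(\tau,I)$ is a manifold, and it is empty if $\#I>P$.

Next fix $\theta_0$ so that the squared Euclidean distance to $\theta_0$ has only nondegenerate critical points on each of these manifolds. Almost every $\theta_0$ has this property \cite[Theorem 6.6]{milnor63}. The critical points correspond to nondegenerate solutions of
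$$
z_u^\tau(\theta)=0\quad(u\in I),\qquad\theta-\theta_0=\sum_{u\in I}\lambda_u\nabla z_u^\tau(\theta).
$$
These are $P+\#I\le2P$ equations of degree at most $L$ in $\theta'$ and at most $2$ in $(\theta'',\lambda)$. So each manifold has at most $B$ critical points.

\emph{Reduction to $P$ gates.} Let $F(X)$ be the number of $\tau\in\{-,0,+\}^{\overline X}$ with $R_\tau\ne\emptyset$. We claim that
\begin{equation}\label{eq:reduce}
F(X)\le3^PB\sum_{X'\subset X,\ \#X'\le P}F(X').
\end{equation}
Given such a $\tau$, let $\theta^*$ be a point of the closure of $R_\tau$ nearest to $\theta_0$. Let $\tau^*$ be the sign vector of $(z_u(\theta^*))_{u\in\overline X}$, and let $I$ be its zero set. By continuity, $z_u(\theta^*)=z_u^\tau(\theta^*)$, and $\tau$ agrees with $\tau^*$ outside $I$. In particular $\theta^*\in Z(\tau,I)$, so $\#I\le P$.

Near $\theta^*$, the set $R_\tau$ is defined by sign conditions on $z_u^\tau$, $u\in I$, and these functions are part of a local coordinate system. Hence the closure of $R_\tau$ contains a neighborhood of $\theta^*$ in $Z(\tau,I)$. It follows that $\theta^*$ is a critical point on $Z(\tau,I)$. Moreover $Z(\tau,I)=Z(\tau^*,I)$. Indeed, on either set, induction over the layers gives $z_u^\tau=z_u^{\tau^*}$ for all $u\in\overline X$, because a gate of $I$ outputs zero under both rules.

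Choose $X'\subset X$ with $\#X'\le P$ and $I\subset\overline{X'}$. The restriction of $\tau^*$ to $\overline{X'}$ is one of the vectors counted by $F(X')$. It determines $I$ and $Z(\tau^*,I)$, and so leaves at most $B$ choices of $\theta^*$. In turn, $\theta^*$ leaves at most $3^P$ choices of $\tau$. This proves \eqref{eq:reduce}.

\emph{Induction over the layers.} Let $F_\ell$ be the maximum of $F(X)$ over sets $X$ of at most $P$ gates of layer $\ell$, and let $F_0=1$. The set $X^-$ of parents of such a set has at most $kP$ elements, and $F(X)\le3^PF(X^-)$. It has at most $(ek)^P$ subsets of size at most $P$. Applying \eqref{eq:reduce} to $X^-$ gives
\begin{equation}\label{eq:step}
F_\ell\le(9ek)^PB\,F_{\ell-1}.
\end{equation}
Now let $X$ be the set of all $mN$ gates of layer $L$. Then $\overline X$ contains every gate, and $F(X)\le3^PB(mN+1)^PF_L$ by \eqref{eq:reduce}. On each $R_\tau$, the $m$ outputs are polynomials in $\theta$ of degree at most $L+1$. Warren's bound yields
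$$
2^m\le\big(4e(L+1)m/P\big)^P\,3^PB\,(mN+1)^P\big((9ek)^PB\big)^L .
$$
Take logarithms. An inequality $m\le a+b\log m$ with $a\ge0$ and $b\ge1$ implies $m=O(a+b\log2b)$. Since $\log P=O(\log2NL)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We use the bump functions of \cite{yarotsky17}. Divide $[0,1]^n$ into $m=M^n$ equal cubes and place a rescaled smooth bump in each. For a constant $c_0\in(0,1]$, this gives $2^m$ functions in $\mathcal H^s$ taking all combinations of the values $\pm c_0M^{-s}$ at the centers. It suffices to bound $m$ under the assumption that the error $E$ of the class is less than $\varepsilon=c_0M^{-s}/2$, and then to take the least $M$ that violates the bound. Under this assumption, the class realizes all sign vectors at the centers.

(b) Here $P=O(wNL)$ and $B\le(16L)^P$. Lemma \ref{lem:vc} gives
$$m=O\big(wNL(L\log(2wL)+\log N)\big).$$

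(c) With constants depending on $w$, we have $P=O(NL)$ and $Q=O(L)$. If $N\ge\log L$, then
$$\log B\le2P+Q\log(2PL)=O(NL).$$
For $\mathcal C_*$ this holds without restriction, as $Q=0$. Lemma \ref{lem:vc} gives $m=O(NL(L+\log N))$.

(a) This is the usual covering argument (cf.\ \cite{ob24,nagler26}), with one extra step for the unbounded biases. Constants may depend on $\kappa$. Put $\Lambda=N(2w)^L$. By positive homogeneity, we may assume that $|A_\ell|\le1$ for $\ell\le L$ and $|A_{L+1}|\le\Lambda^\kappa$. Let $h_\ell(\xx)$ be the output of layer $\ell$ minus its value at $\xx=0$, and let $h_0(\xx)=\xx$. For suitable vectors $\mathbf a_\ell$,
$$
h_\ell=\sigma(A_\ell h_{\ell-1}+\mathbf a_\ell)-\sigma(\mathbf a_\ell),\qquad\Phi=A_{L+1}h_L+\Phi(0).
$$
By induction $|h_\ell|\le|A_\ell h_{\ell-1}|\le R:=nk^L$. So the entries of $\mathbf a_\ell$ can be clipped to $[-R,R]$ without changing $\Phi$. The $2^m$ approximants also satisfy $|\Phi(0)|\le2$.

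Change each of these $O(wNL)$ parameters by at most $\eta$ within its range. The resulting change $e_\ell$ of $h_\ell$ satisfies $e_\ell\le ke_{\ell-1}+((k+n)R+2)\eta$, so $\Phi$ changes by at most $\Lambda^{O(1)}\eta$. The approximants are therefore covered by $(\Lambda/\varepsilon)^{O(wNL)}$ balls of radius $\varepsilon$. They are more than $2\varepsilon$ apart, so $m=O(wNL(\log\Lambda+\log m))$. This gives $m=O(D(w,N,L))$.
\end{proof}

Finally, we prove the last statement of Remark \ref{rmk:gap}. A gate has at most $kt$ ancestors in each of the $t$ layers below it. Descending $t$ layers before applying \eqref{eq:reduce} therefore replaces \eqref{eq:step} by
$$F_\ell\le3^{Pkt^2}(3ekt)^PB\,F_{\ell-t},$$
where $F_\ell=1$ for $\ell\le0$. For fixed $w$ and $t=\lceil\sqrt{\log2L}\rceil$, this gives $\log F_L=O(PL\sqrt{\log2L})$. Hence $\log(2wL)$ can be replaced by $\sqrt{\log2L}$ in Theorem \ref{thm:lower}(b), with $c$ depending on $w$.

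\appendix
\section{Proof of Theorem \ref{thm:expansion}}\label{sec:expansion}
Let $\mathcal T$ be the Union Jack triangulation of $\RR^n$, cut out by the hyperplanes $y_i\in\ZZ$ and $y_i\pm y_l\in2\ZZ$ for $i\ne l$. We first check that the functions $\phi_\vv$ are its nodal basis.

\begin{lem}\label{lem:basis}
The function $\phi_\vv$ equals $1$ at $\vv$ and $0$ at the other points of $\ZZ^n$. If $h$ is continuous and affine on each simplex of $\mathcal T$, then $h=\sum_{\vv}h(\vv)\phi_\vv$. This applies to affine functions and to $\yy\mapsto\phi_{\vv'}(2^{-p}\yy)$ for all $\vv'\in\ZZ^n$ and integers $p\ge0$.
\end{lem}
\begin{proof}
On a unit lattice cube, the numbers $u_i=\dist(y_i,2\ZZ)$ are affine coordinates, and the simplices of $\mathcal T$ correspond to their orderings. If $\vv$ is not a vertex of the cube, $\phi_\vv$ vanishes there. If it is, and $O=\{i:v_i\text{ odd}\}$, then $g_1(y_i-v_i)$ is $u_i$ for $i\in O$ and $1-u_i$ otherwise. With $\max\emptyset=0$, we get
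$$\phi_\vv=\sigma\Big(\min_{i\in O}u_i-\max_{i\notin O}u_i\Big).$$
On the simplex $1=u_0\ge u_1\ge\dots\ge u_n\ge u_{n+1}=0$, this is $u_l-u_{l+1}$ if $O=\{1,\dots,l\}$, and zero for all other $O$. These are the barycentric coordinates. The other orderings are symmetric. The last assertion holds because every hyperplane defining $2^p\mathcal T$ is among those defining $\mathcal T$.
\end{proof}

We turn to the theorem. For $\zz\in[0,1]^n$, let $\pi_\zz$ be the Taylor polynomial of $f$ of degree $d$ at $\zz$. For a polynomial $p(\xx)=\sum_{|\alpha|\le d}a_\alpha(2^j(\xx-\zz))^\alpha$, put $\|p\|_{j,\zz}=\max_\alpha|a_\alpha|$. Then $\|p\|_{j+1,\zz}\le\|p\|_{j,\zz}$, and $\|p\|_{j,\zz}\asymp\|p\|_{j,\zz'}$ if $|\zz-\zz'|\le2^{-j}$. We have
\begin{equation}\label{eq:taylor}
\Big\|\sum_{\vv\in V_j}\phi_\vv(2^j\zz)\,\pi_{2^{-j}\vv}-\pi_\zz\Big\|_{j,\zz}=O(2^{-js}).
\end{equation}
Indeed, the sum is a convex combination over points $2^{-j}\vv$ within $2^{-j}$ of $\zz$. If $d=\lceil s\rceil-1$, Taylor's theorem gives the estimate for each term. In the remaining case $1<s\le2$ and $d=0$, expand $f(2^{-j}\vv)$ to first order at $\zz$. The linear terms cancel by Lemma \ref{lem:basis}.

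We define polynomials $q_{j,\zz}$ recursively, starting from $q_{-1,\zz}=0$. For $\vv\in V_j$, write
$$
\pi_{2^{-j}\vv}(\xx)-q_{j-1,2^{-j}\vv}(\xx)=\sum_{|\alpha|\le d}a_{j,\vv,\alpha}(2^j\xx-\vv)^\alpha ,
\qquad c_{j,\vv,\alpha}=\lfloor a_{j,\vv,\alpha}/\delta_j\rfloor,
$$
and set
$$
q_{j,\zz}(\xx)=q_{j-1,\zz}(\xx)+\delta_j\sum_{\vv\in V_j}\phi_\vv(2^j\zz)\sum_{|\alpha|\le d}c_{j,\vv,\alpha}(2^j\xx-\vv)^\alpha .
$$
At the points $\zz=2^{-j}\vv$ we then have $\|q_{j,\zz}-\pi_\zz\|_{j,\zz}\le\delta_j$. Lemma \ref{lem:basis}, applied in the variable $2^j\zz$, gives
$$q_{j,\zz}=\sum_{\vv\in V_j}\phi_\vv(2^j\zz)\,q_{j,2^{-j}\vv}.$$
Together with \eqref{eq:taylor}, this yields
\begin{equation}\label{eq:invariant}
\|q_{j,\zz}-\pi_\zz\|_{j,\zz}=O(\delta_j)\qquad\text{for all }\zz\in[0,1]^n ,
\end{equation}
with a constant independent of $j$. For $j\ge1$, \eqref{eq:invariant} at level $j-1$ gives $a_{j,\vv,\alpha}=O(\delta_{j-1})=O(\delta_j)$, and for $j=0$ we have $|a_{0,\vv,\alpha}|\le1$. Thus $c_{j,\vv,\alpha}=O(1)$. Finally, $f_J(\xx)=q_{J,\xx}(\xx)$ and $f(\xx)=\pi_\xx(\xx)$, so \eqref{eq:invariant} gives $\|f-f_J\|_\infty=O(2^{-Js})$. \qed

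\end{document}
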